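# Robust Invariant Sets of Horizon-Independent Size for Controller State and Reference Governors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller state and reference governor (CSRG) protects a closed-loop system by resetting its controller state and its reference input. No governor can robustly protect more than the maximal robust controlled invariant set, and known invariant approximations of that set have descriptions whose size depends on the plant's time scales. This paper removes that dependence for stabilizable discrete-time linear plants with additive disturbances in a compact set containing zero. Every compact convex robust controlled invariant subset of the unit ball lies inside, and within $\varepsilon$ of, an invariant set with a second-order cone description whose size is bounded in terms of $\varepsilon$ and the numbers of states and inputs alone. The bound is polynomial in $1/\varepsilon$, with a degree that grows faster than exponentially in the state dimension. For compact convex constraints of given roundness, and resets that reach all inputs, this yields a CSRG of bounded size. It protects every state that any nonlinear feedback can protect under constraints tightened by the factor $1-\varepsilon$. Linear inequalities suffice under a damping condition, but not in general.

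## 1 Introduction

Reference governors add constraint handling to an existing control loop by editing its command (Garone et al., 2017). Their online problems are small, but the set of states from which they can act may also be small. The controller state and reference governor (CSRG) of McDonough and Kolmanovsky (2015) enlarges this set by resetting the controller state as well. Li, Girard and Kolmanovsky (2020) carried the scheme over to stochastic disturbances and chance constraints, and their flight control examples show a substantial enlargement. This raises the question of how far the enlargement can go under disturbances, and at what online cost.

The limit is the maximal robust controlled invariant set (Bertsekas, 1972). With bounded disturbances, the same limit applies to chance constraints conditioned on the current state (Korda et al., 2011). Backward recursions give invariant polyhedral approximations of arbitrary accuracy (Blanchini, 1994; Rungger and Tabuada, 2017). Their number of steps and their complexity depend on the plant, as do those of the standard approximations of minimal invariant sets (Raković et al., 2005).

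Other approaches fix the size in advance. They use auxiliary linear dynamics (Cannon and Kouvaritakis, 2005; Gilbert and Ong, 2011; Muehlebach and D'Andrea, 2019), eventually periodic inputs (Anevlavis et al., 2021), or polynomial templates (Legat et al., 2020). Under disturbances, linear prediction has an inherent limitation, since nonlinear feedback can outperform every linear controller (Stoorvogel, 1995). To our knowledge, no approach is known to approximate the maximal robust set to a prescribed accuracy with a size that is uniform over the plant matrices.

We consider stabilizable plants with $n$ states, $n_u$ inputs, and additive disturbances in a compact set containing zero. Our contributions are the following.

1. We show that every compact convex invariant subset of the unit ball has an exactly invariant outer $\varepsilon$-approximation, $\varepsilon\le1/2$, described by at most $\varepsilon^{-(c(n+n_u))^{n+3}}$ variables and second-order cone constraints. Here $c$ is an absolute constant. This is the main result (Proposition 1).
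2. For compact convex constraints of given roundness, we obtain a recursively feasible CSRG of bounded size whose domain contains the maximal one for slightly tightened constraints. The resets must reach all inputs, which takes at most $n_u$ additional controller states.
3. For rational polytopic data and fixed dimensions, roundness and accuracy, we show that such a governor can be designed in polynomial time.
4. We show that linear inequalities suffice when certain regulator poles are well damped. Examples show that cone constraints are needed in general, and that the exponent of $1/\varepsilon$ must grow with $n$.

The proof removes one time scale at a time. It adapts extremal aiming (Krasovskii and Subbotin, 1988) and the correctors used for singularly perturbed games (Evans, 1989; Alvarez and Bardi, 2010). It also uses polynomial densities, as in Lasserre (2011), and the approximation of a maximum by a high even power, as in Barvinok (2003). The new step is to carry the corrector as one extra coordinate of a faster problem, so that invariance and a bounded description survive each reduction.

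Section 2 states the problem. Section 3 constructs the invariant sets and the governor, and Section 4 derives the governor's properties. Section 5 contains the examples, and Section 6 concludes.

## 2 Problem Statement

Consider the plant

$$x_p(t+1)=Ax_p(t)+B_uu(t)+B_ww(t),\qquad y(t)=Cx_p(t)+D_uu(t)+D_ww(t),\tag{1}$$

with measured state $x_p\in\mathbb R^n$ and input $u\in\mathbb R^{n_u}$, and the nominal controller

$$u=K_px_p+K_ux_u+B_vv,\qquad \bar x_u(t+1)=A_px_p(t)+A_ux_u(t)+D_vv(t).\tag{2}$$

Without a governor, $x_u=\bar x_u$ and $v$ equals the command $r$. Write $z=(x_p,u)$ and $n_z=n+n_u$. We use $|\cdot|$ for the standard Euclidean norm, and put $\|z\|=|Mz|$ for a given invertible matrix $M$. The letter $c$ denotes positive absolute constants, which may change from line to line. All constants in $O(\cdot)$ are absolute.

*Assumption 1:* The pair $(A,B_u)$ is stabilizable, and $B_ww(t)\in\mathcal W$, where $\mathcal W$ is compact and contains $0$.

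A set $\mathcal S\subset\mathbb R^{n_z}$ is called *invariant* if

$$\forall (x_p,u)\in\mathcal S\quad\forall d\in\mathcal W\quad\exists u^+:\qquad (Ax_p+B_uu+d,\ u^+)\in\mathcal S.\tag{3}$$

Its projection onto the $x_p$-space is then robust controlled invariant. Invariance is preserved by unions, convex hulls, and closures of bounded sets. Hence a compact convex set $\mathcal Z$ has a largest invariant subset $\mathcal I(\mathcal Z)$, which is compact and convex. A causal controller that keeps $z(t)\in\mathcal Z$ for all disturbances keeps $z(t)\in\mathcal I(\mathcal Z)$, because the set of points it can reach is invariant.

The constraint to be enforced is $z(t)\in\mathcal Z$ for all $t$.

*Assumption 2:* The set $\mathcal Z$ is compact and convex, and $\{\|z\|\le1/\kappa\}\subset\mathcal Z\subset\{\|z\|\le1\}$.

We call $\kappa$ the roundness. For a convex body symmetric about the origin, John's theorem provides $M$ with $\kappa\le\sqrt{n_z}$.

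Chance constraints fit this form. For i.i.d. disturbances, take

$$\mathcal Z=\big\{z:\ \mathbb P\{Cx_p+D_uu+D_ww\in\mathcal Y\}\ge\beta\big\},\tag{4}$$

or an intersection of such sets with hard bounds. The set (4) is convex if $\mathcal Y$ is a half-space. It is also convex if $\mathcal Y$ is convex and $w$ is log-concave (Prékopa, 1995), which covers joint chance constraints. The condition $z(t)\in\mathcal Z$ says that the chance constraint holds conditionally on the past. It implies $\mathbb P\{y(t)\in\mathcal Y\}\ge\beta$. Our statements about maximality refer to the conditional form.

A set has *size* at most $k$ if it is a linear image of a compact set described by at most $k$ real variables and at most $k$ constraints. Each constraint has the form $\ell_0\ge0$ or $\ell_0\ge(\ell_1^2+\ell_2^2)^{1/2}$, with affine functions $\ell_i$. If only the first form occurs, we speak of *linear size*. We seek an invariant subset of $\mathcal Z$ that contains $\mathcal I((1-\varepsilon)\mathcal Z)$ and whose size does not depend on $A$, $B_u$ or $\mathcal W$.

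## 3 Controller State and Reference Governor

The usual CSRG accepts a triple $(x_p,x_u,v)$ if the loop would satisfy the constraints with no further reset. We allow the prediction to rely on later resets. For an invariant set $\mathcal S$, define

$$\mathcal O=\{(x_p,x_u,v):\ (x_p,\ K_px_p+K_ux_u+B_vv)\in\mathcal S\}.\tag{5}$$

Supervision through a controlled invariant set is itself well known; see, for example, the action governor of Li et al. (2021). The difficulty is to find a set $\mathcal S$ of bounded size.

### 3.1 Invariant sets of bounded size

We need two lemmas. The first provides a substitute for a finite grid that is preserved by rotations. We write $\mu(\phi)=\int\phi\,d\mu$, and $m(\mu)$ for the mean of $\mu$.

**Lemma 1:** Let $\Xi$ be the closed ball of radius $2$ about the origin of $\mathbb R^N$, and let $0<\eta\le1/2$. There is a convex set $\mathcal M$ of probability measures on $\Xi$, contained in a finite-dimensional space of measures, such that:

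(i) $\mathcal M$ is preserved by every orthogonal map;

(ii) for each $\xi_0\in\Xi$, some $\mu\in\mathcal M$ satisfies $\int|\xi-\xi_0|\,d\mu\le9\eta$;

(iii) $\mathcal M$ has size at most $\eta^{-cN^3}$.

**Proof:** Let $\sigma$ be the uniform probability measure on $\Xi$. Shrinking $\Xi$ towards $\xi_0$ shows that $\sigma\{|\xi-\xi_0|\le t\}\ge(t/4)^N$ for $t\le4$.

Let $D=\lceil cN\eta^{-3}\rceil$, and let $\phi$ be the probability density, relative to $\sigma$, proportional to $(1-|\xi-\xi_0|^2/16)^D$. Comparing with the ball of radius $\eta/2$, its mass at distance more than $\eta$ from $\xi_0$ is at most $(8/\eta)^N(1-\eta^2/64)^{3D}\le\eta$. Comparing with the ball of radius $D^{-1/2}$ gives $\phi\le\Gamma:=2(4\sqrt D)^N$.

Let $\varphi$ be any polynomial of degree at most $2D$. Apply Markov's inequality for derivatives on the segments that start at a maximizer of $|\varphi|$ in $\Xi$. For $0<t<1$, it gives $|\varphi|\ge(1-8D^2t)\|\varphi\|_\infty$ on a set of measure $t^N$. Take $t=\eta/(16\Gamma D^2)$, and let $p$ be the least power of two above $(2\Gamma N/\eta)\log(1/t)$. Then

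$$\|\varphi\|_{L^p(\sigma)}\ge(1-\eta/\Gamma)\|\varphi\|_\infty .$$

Define

$$\mathcal M=\{\varphi\sigma:\ \deg\varphi\le2D,\ \ \sigma(\varphi)=1,\ \ \|\Gamma-\varphi\|_{L^p(\sigma)}\le\Gamma-\eta\}.$$

These densities satisfy $\|\Gamma-\varphi\|_\infty\le\Gamma$, so they are nonnegative. Property (i) is clear. The density $(1-\eta)\phi+\eta$ takes values in $[\eta,\Gamma]$, so it defines an element of $\mathcal M$, and this element satisfies (ii).

By Tchakaloff's theorem (1957), a cubature rule with positive weights and at most $(2Dp+1)^N$ nodes integrates all polynomials of degree at most $2Dp$ exactly. The $L^p$ constraint therefore bounds a weighted sum of that many $p$th powers of affine functions of $\varphi$. Repeated squaring expresses each power by $\log_2p$ cone constraints. Since $p\le(N/\eta)^{cN}$, (iii) follows. ∎

The second lemma concerns an abstract system with several time scales. Let $E=E_1\oplus\dots\oplus E_L$ be a Euclidean space. Let $\Omega_j$ be an orthogonal map of $E_j$, and let $1=a_1\ge\dots\ge a_L>0$ be *rates*. A point $q$ with *velocity* $g$ moves to

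$$\mathsf F(q,g)=\big(\Omega_j(q_j+a_jg_j)\big)_{j=1}^L.\tag{6}$$

An opponent chooses an index $\alpha$ from an arbitrary nonempty set. For each $\alpha$, the allowed pairs form a convex set $\mathcal G_\alpha\subset\{(q,g):|q|\le1,\ |g|\le1\}$.

A set $\mathcal S\subset E$ is *$\varepsilon$-viable* if, for every $q\in\mathcal S$ and every $\alpha$, there are $g\in E$ and $(\bar q,\bar g)\in\mathcal G_\alpha$ such that

$$\mathsf F(q,g)\in\mathcal S,\qquad|q-\bar q|\le\varepsilon,\qquad|g-\bar g|\le\varepsilon.$$

*Viable* means $0$-viable. The permitted error in layer $j$ is only $\varepsilon a_j$ per step, so an approximation in Hausdorff distance does not suffice.

**Lemma 2:** Let $\dim E+2L\le N$ and $0<\varepsilon\le1/2$. For every nonempty compact convex viable set $\mathcal C$, there is an $\varepsilon$-viable set $\mathcal S$ of size at most $\varepsilon^{-(cN)^{L+1}}$ such that every point of $\mathcal C$ is within $\varepsilon$ of $\mathcal S$. If all $\Omega_j$ are identities, the bound holds for the linear size.

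**Proof:** We use induction on $L$. For $L=1$, let $\mathcal S$ be the convex hull of an $\varepsilon$-net in $\mathcal C$ with at most $(3/\varepsilon)^N$ points. Since $a_1=1$, a successor in $\mathcal C$ can be moved into $\mathcal S$ by changing the velocity by at most $\varepsilon$.

Let $L\ge2$. With a large absolute constant $c_0$, put

$$\delta=\varepsilon^2/c_0,\qquad\eta=\delta^2,\qquad a=a_L,\qquad b=\eta a_{L-1},\qquad\Omega=\Omega_L.$$

Suppose first that $a>\eta(\eta/9)^Nb$. Merge the last two layers into one of rate $a_{L-1}$ by replacing $g_L$ with $(a/a_{L-1})g_L$. The induction hypothesis, with tolerance $\varepsilon a/a_{L-1}\ge\varepsilon^{cN}$, gives the required set.

From now on, assume

$$a\le\eta(\eta/9)^Nb.\tag{7}$$

In particular, $a\le a/\delta\le b\eta$. Write $q=(f,s)$ and $g=(g_f,g_s)$, where $s,g_s\in E_L$ are the slowest components. Let $\mathcal C_s$ be the projection of $\mathcal C$ onto $E_L$. Take $\Xi\subset E_L$ and $\mathcal M$ from Lemma 1.

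*Step 1: A potential for the slowest layer.* For $\xi\in\Xi$, define

$$V(\xi)=\tfrac12\operatorname{dist}(\xi,\mathcal C_s)^2,\qquad V_b(\xi)=\sum_{t\ge1}b(1-b)^{t-1}V(\Omega^t\xi).$$

The function $V$ is $3$-Lipschitz, and

$$V_b=b\,V\circ\Omega+(1-b)\,V_b\circ\Omega.\tag{8}$$

For each $q\in\mathcal C$ and each $\alpha$, fix $g$ with $(q,g)\in\mathcal G_\alpha$ and $q^+=(f^+,s^+)=\mathsf F(q,g)\in\mathcal C$. Put $\chi=\langle\xi-s,g_s\rangle$. Then $|\chi|\le3$ and

$$\tfrac12|\Omega\xi-s^+|^2=\tfrac12|\xi-s|^2-a\chi+\tfrac12a^2|g_s|^2.\tag{9}$$

Choosing $s$ nearest to $\xi$ gives $V\circ\Omega\le V+4a$, and hence $V_b\le V+4a/b$.

A bound in the other direction follows from recurrence. The ball $\Xi$ is covered by at most $(9/\eta)^N$ sets of diameter $\eta$. So for each $\xi$ and $t$ there is an integer $1\le j\le(9/\eta)^N$ with $|\Omega^{jt}\xi-\xi|\le\eta$. Then

$$V(\xi)\le V(\Omega^{jt}\xi)+3\eta\le V(\Omega^t\xi)+4ajt+3\eta.$$

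By (7), we obtain $|V(\Omega^t\xi)-V(\xi)|\le3\eta+4\eta bt$. Together with (8), this gives

$$|V\circ\Omega-V|\le7\eta,\qquad|V_b-V|\le7\eta,\qquad|V_b\circ\Omega-V_b|\le7b\eta.\tag{10}$$

*Step 2: A corrector.* For $\xi\in\Xi$ and $s\in\mathcal C_s$, put

$$U(\xi,s)=\min\Big\{3,\ \frac ba\Big(\tfrac12|\xi-s|^2-V_b(\xi)\Big)\Big\}\in[-4,3].$$

We claim that

$$(1-b)\,U(\Omega\xi,s^+)\le U(\xi,s)-b\chi+ab.\tag{11}$$

If $U(\xi,s)=3$, this follows from $\chi\le3$. Otherwise, use (8), (9) and $V(\Omega\xi)\le\frac12|\Omega\xi-s^+|^2$ to get

$$\tfrac12|\xi-s|^2-V_b(\xi)\ \ge\ a\chi-a^2+(1-b)\Big(\tfrac12|\Omega\xi-s^+|^2-V_b(\Omega\xi)\Big),$$

and multiply by $b/a$.

*Step 3: A problem with $L-1$ layers.* A *record* is a triple $\pi=(q,\xi,\psi)$ with $q=(f,s)\in\mathcal C$, $\xi\in\Xi$ and $U(\xi,s)\le\psi\le3$. Put

$$\Psi(\pi)=(f,\xi,\nu,\psi),\qquad\nu=\tfrac12|\xi-s|^2.$$

Let $\mathcal C'$ be the convex hull of these points. It is compact. Given $\alpha$, define

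$$\pi^+=(q^+,\Omega\xi,\psi^+),\qquad\psi^+=\min\Big\{3,\ \frac{\psi-b\chi+ab}{1-b}\Big\}.$$

By (11), $\pi^+$ is a record. Also $\psi^+-\psi=O(b)$.

For $\xi\in\Xi$, let $s(\xi)$ be its nearest point in $\mathcal C_s$. Let $f(\xi)$ have least norm subject to $q(\xi)=(f(\xi),s(\xi))\in\mathcal C$. This is a Borel choice. For $\mu\in\mathcal M$, put

$$R(\mu)=\int\Psi\Big(q(\Omega\xi),\ \Omega\xi,\ U\big(\Omega\xi,s(\Omega\xi)\big)\Big)\,d\mu(\xi)\in\mathcal C'.$$

It has the form $R(\mu)=(f_\mu,\ \Omega m(\mu),\ \mu(V\circ\Omega),\ \psi_\mu)$. By (8),

$$a\psi_\mu\le b\,\mu(V\circ\Omega-V_b\circ\Omega)=\mu(V_b)-\mu(V_b\circ\Omega).\tag{12}$$

In the new problem, the opponent chooses a pair $(\alpha,\mu)$, and the prescribed move is

$$\Psi(\pi)\ \longmapsto\ (1-b)\Psi(\pi^+)+bR(\mu)\in\mathcal C'.\tag{13}$$

Attach the coordinates $(\xi,\nu,\psi)$ to layer $L-1$, with the orthogonal map $\Omega\oplus I$. Then (13) has the form (6) for a unique velocity $g'$. Since $b/a_j\le\eta$ for $j<L$, the $f$-part of $g'$ is within $2\eta$ of $g_f$. The other parts are $O(\eta)$.

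Let $\mathcal G'_{\alpha,\mu}$ be the convex hull of the pairs $(\Psi(\pi),g')$ over all records $\pi$. By linearity of (6), $\mathcal C'$ is viable. These pairs are bounded by an absolute constant. The dimension has grown by two and one layer has disappeared, so $N$ is still a valid bound.

After rescaling by an absolute constant, the induction hypothesis gives an $\eta^2$-viable set $\mathcal S'$ such that every point of $\mathcal C'$ is within $\eta^2$ of $\mathcal S'$.

*Step 4: Restoring the slowest layer.* Let $\mathbb B$ be the unit ball of $E_L$. Let $\mathcal L$ consist of the points $(\mu,\hat f,\hat\xi,\hat\nu,\hat\psi)\in\mathcal M\times\mathcal S'$ that satisfy

$$\hat\xi-m(\mu)\in c_1\eta\,\mathbb B,\qquad\hat\nu\le\mu(V_b)+c_2\eta,\qquad\Phi:=\mu(V_b)+\frac ab\hat\psi\le c_3\delta.\tag{14}$$

The absolute constants $c_1,c_2,c_3$ are chosen below, independently of $c_0$. Define $\mathcal S$ as the image of $\mathcal L$ under the linear map to $(\hat f,m(\mu))$.

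Fix a point of $\mathcal L$ and an index $\alpha$, and write $m=m(\mu)$. Apply the $\eta^2$-viability of $\mathcal S'$ with the index $(\alpha,\mu)$. It provides a successor $(\hat f^+,\hat\xi^+,\hat\nu^+,\hat\psi^+)\in\mathcal S'$ and a finite convex combination of records. Bars will denote averages over this combination.

The point $(\hat f,\hat\xi,\hat\nu,\hat\psi)$ is within $\eta^2$ of $(\bar f,\bar\xi,\bar\nu,\bar\psi)$. Its velocity is within $\eta^2$ of the average of $g'$. By convexity, $(\bar q,\bar g)\in\mathcal G_\alpha$ and $\bar s\in\mathcal C_s$. Since $a_{L-1}\eta^2=b\eta$, relations (9), (10) and (13) give

$$\begin{aligned}
\hat\xi^+&=\Omega\big((1-b)\hat\xi+bm\big)+O(b\eta),\\
\hat\nu^+&=(1-b)\hat\nu+b\,\mu(V_b)+O(b\eta),\\
\hat\psi^+&\le\hat\psi-b\bar\chi+b\psi_\mu+O(b\eta).
\end{aligned}\tag{15}$$

To update the measure, put $\xi_*=(1-\delta)\bar\xi+\delta(\bar s+\bar g_s)\in\Xi$. Take $\mu_*\in\mathcal M$ for $\xi_*$ as in Lemma 1(ii). Let $\mu^+\in\mathcal M$ be the image under $\Omega$ of

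$$(1-a/\delta)\,\mu+(a/\delta)\,\mu_*.\tag{16}$$

We check (14) at the successor. By (7) and (10),

$$m(\mu^+)=\Omega m+O(b\eta),\qquad\mu^+(V_b)=\mu(V_b)+O(b\eta).$$

Hence

$$\hat\xi^+-m(\mu^+)=(1-b)\Omega(\hat\xi-m)+O(b\eta),$$

$$\hat\nu^+-\mu^+(V_b)=(1-b)\big(\hat\nu-\mu(V_b)\big)+O(b\eta).$$

The first two conditions in (14) are therefore preserved when $c_1$ and $c_2$ are large. Fix such values.

For the third condition, Jensen's inequality gives

$$V(\xi_*)\le\tfrac12\big|(1-\delta)(\bar\xi-\bar s)+\delta\bar g_s\big|^2\le(1-\delta)\bar\nu+\delta\bar\chi+O(\delta^2).$$

Here $\bar\nu\le\mu(V_b)+O(\eta)$ by (14). Moreover, $\mu_*(V_b\circ\Omega)\le V(\xi_*)+O(\eta)$ by (10) and Lemma 1(ii). Since $\eta=\delta^2$, it follows that

$$\begin{aligned}
\mu^+(V_b)&=\mu(V_b\circ\Omega)+\frac a\delta\big(\mu_*(V_b\circ\Omega)-\mu(V_b\circ\Omega)\big)\\
&\le\mu(V_b\circ\Omega)+a\bar\chi-a\,\mu(V_b)+O(a\delta).
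\end{aligned}$$

On the other hand, (12) and (15) give

$$\frac ab\hat\psi^+\le\frac ab\hat\psi-a\bar\chi+\mu(V_b)-\mu(V_b\circ\Omega)+O(a\eta).$$

When these are added, the terms with $\bar\chi$ and $V_b\circ\Omega$ cancel. Also $\mu(V_b)=\Phi+O(\eta)$, because $|\hat\psi|\le5$. Thus

$$\Phi^+\le(1-a)\Phi+O(a\delta),$$

and the third condition is preserved when $c_3$ is large.

*Step 5: Accuracy.* By (14), $|\bar\xi-\bar s|^2\le2\bar\nu=O(\delta)$ and $m-\bar\xi=O(\eta)$. So $(\hat f,m)$ is within $O(\sqrt\delta)$ of $\bar q$. The velocity of $\hat f$ is $\bar g_f+O(\eta)$. By (16), the velocity of $m$ is

$$\frac{m(\mu_*)-m}{\delta}=\bar g_s+(\bar s-\bar\xi)+O(\eta/\delta)=\bar g_s+O(\sqrt\delta).$$

Therefore $\mathcal S$ is $\varepsilon$-viable when $c_0$ is large.

Given $q=(f,s)\in\mathcal C$, the triple $(q,s,3)$ is a record, with image $(f,s,0,3)$. Choose a point of $\mathcal S'$ within $\eta^2$ of this image, and choose $\mu$ for $s$ as in Lemma 1(ii). Then $m(\mu)=s+O(\eta)$ and $0\le\mu(V_b)=O(\eta)$. So (14) holds, provided the $c_i$ were taken large enough. Hence $q$ is within $O(\eta)\le\varepsilon$ of $\mathcal S$.

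*Step 6: Size.* The quantities $m(\mu)$ and $\mu(V_b)$ are linear in $\mu$. The size of $\mathcal S$ thus exceeds that of $\mathcal S'$ by at most $\varepsilon^{-cN^3}$. In both cases of the induction step, the new tolerance is at least $\varepsilon^{cN}$. If $\varepsilon^{-e_L}$ denotes the size bound for $L$ layers, we may take $e_1=cN$ and $e_L=cNe_{L-1}+cN^3$. This gives the stated bound.

If all $\Omega_j$ are identities, replace $\mathcal M$ by the probability measures on an $\eta$-net of $\Xi$. Replace $\mathbb B$ by a polytope with at most $5^N$ vertices lying between $\mathbb B$ and $2\mathbb B$. The proof is unchanged and uses only linear constraints. ∎

We now state the main result. Let $\lambda_1,\dots,\lambda_n$ be the closed-loop poles of the linear-quadratic regulator for $(A,B_u)$ with stage cost $\|z\|^2$.

**Proposition 1:** Suppose Assumption 1 holds, and let $0<\varepsilon\le1/2$. Let $\mathcal C\subset\{\|z\|\le1\}$ be a nonempty compact convex invariant set.

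(i) There is an invariant set $\mathcal S$ with

$$\mathcal C\subset\mathcal S\subset\mathcal C+\{\|z\|\le\varepsilon\}$$

and size at most $\varepsilon^{-(cn_z)^{n+3}}$.

(ii) If $|1-\lambda_j|\le Q(1-|\lambda_j|)$ for all $j$, then such a set exists with linear size at most $(Q/\varepsilon)^{(cn_z)^{n+3}}$.

In both cases, there is a plant-dependent $\varrho>0$ such that the successor in (3) can always be chosen with its closed $\varrho$-neighborhood inside $\mathcal S$.

**Proof:** *Step 1: A normal form.* The stabilizing solution of the Riccati equation gives matrices $P\succ0$, $R\succ0$ and a gain $K$ such that

$$\|z\|^2+|P^{1/2}(Ax_p+B_uu)|^2=|P^{1/2}x_p|^2+|e|^2,\qquad e:=R^{1/2}(u-Kx_p).$$

Apply a complex unitary map to $P^{1/2}x_p$ to obtain coordinates $p$ in which $A+B_uK$ becomes upper triangular. Call this matrix $F$, and order its diagonal so that $|\lambda_1|\le\dots\le|\lambda_n|<1$. For $d=0$, the identity above says that

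$$\begin{bmatrix}p^+\\Mz\end{bmatrix}=\Theta\begin{bmatrix}p\\e\end{bmatrix},\qquad\Theta=\begin{bmatrix}F&G\\H&H_0\end{bmatrix},\qquad\Theta^*\Theta=I.\tag{17}$$

In this proof, put $a_j=1-|\lambda_j|$. The columns of $\Theta$ have norm one, and its rows have norm at most one. After the entry $\lambda_j$ is removed, column $j$ and row $j$ therefore have norms at most $\sqrt{2a_j}$.

For $j<i$, orthogonality of columns $j$ and $i$ and the Cauchy–Schwarz inequality give $|\lambda_j||F_{ji}|\le2\sqrt{a_ja_i}$. Also $a_j|F_{ji}|\le\sqrt{2a_ja_i}$. Adding these gives $|F_{ji}|\le4\sqrt{a_ja_i}$.

In the coordinates $q_j=\sqrt{a_j}\,p_j$, the plant becomes

$$\begin{aligned}
q_j^+&=\lambda_jq_j+a_j\Big(\sum_{i>j}\tilde F_{ji}q_i+\tilde G_je+\tilde d_j\Big),\\
Mz&=\sum_j\tilde H_jq_j+H_0e.
\end{aligned}\tag{18}$$

Here $|\tilde F_{ji}|\le4$, $|\tilde G_j|\le\sqrt2$, $|\tilde H_j|\le\sqrt2$, the matrix $H_0$ is a contraction, and $\tilde d_j$ is linear in $d$.

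Write $\mathsf Tz=(q,e)$. Define a real-linear left inverse $\mathsf P$ on $\mathbb C^n\times\mathbb R^{n_u}$ by inverting the change of coordinates and taking real parts. The plant is real, so $\mathsf P$ maps transitions of (18) to transitions of the plant. Moreover, $\|\mathsf P(q,e)\|\le\sqrt{2n+1}\,|(q,e)|$.

*Step 2: Uniform bounds.* For $d=0$, multiplying (17) by $\Theta^*$ gives

$$q_j=\lambda_j^*q_j^++a_j\Big(\sum_{i<j}\tilde F_{ij}^*q_i^++\tilde H_j^*Mz\Big),\qquad e=\sum_j\tilde G_j^*q_j^++H_0^*Mz.$$

Every $z\in\mathcal C$ has a successor in $\mathcal C$ for $d=0$. Hence the numbers $m_j=\max_{\mathcal C}|q_j|$ satisfy $m_j\le4\sum_{i<j}m_i+\sqrt2$. It follows that $|q_j|\le\sqrt2\cdot5^{j-1}$ and $|e|\le5^n$ on $\mathcal C$.

Now fix $d\in\mathcal W$. Every disturbance sequence with values in $\{0,d\}$ admits a trajectory in $\mathcal C$. Summing (18) along such trajectories gives

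$$a_j|\tilde d_j|\,\Big|\sum_{t\in I}\lambda_j^t\Big|\le c^n$$

for every finite $I\subset\mathbb Z_{\ge0}$. Any finite family of complex numbers has a subfamily whose sum has modulus at least a quarter of the sum of all the moduli. Since $\sum_t|\lambda_j|^t=1/a_j$, we conclude that $|\tilde d_j|\le4c^n$.

*Step 3: Application of Lemma 2.* For (i), put $Q=1$ and $\omega_j=\lambda_j/|\lambda_j|$, with $\omega_j=1$ if $\lambda_j=0$. For (ii), put $\omega_j=1$. In both cases $|\lambda_j-\omega_j|\le Qa_j$.

Take $e$ as the first layer, with rate $1$ and the identity map. Take each $q_j$ as a further layer, with rate $a_j$ and multiplication by $\omega_j$. For $d\in\mathcal W$, let $\mathcal G_d$ consist of the pairs $(\mathsf Tz,g)$ such that $\mathsf F(\mathsf Tz,g)=\mathsf Tz^+$, where $z\in\mathcal C$ and $z^+\in\mathcal C$ is a successor of $z$ under $d$.

These sets are convex, and $\mathsf T\mathcal C$ is viable. By Step 2 they are bounded by $c^nQ$. After rescaling, Lemma 2 applies with $L=n+1$ and $N\le6n_z$. For a tolerance $\varepsilon_1$ chosen below, it gives an $\varepsilon_1$-viable set $\mathcal S_0$ within Hausdorff distance $\varepsilon_1$ of $\mathsf T\mathcal C$.

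Consequently, for each $(q,e)\in\mathcal S_0$ and $d\in\mathcal W$ there is $(q',e')\in\mathcal S_0$ such that $q'_j$ differs from the exact successor (18) by $O(a_jnQ\varepsilon_1)$.

*Step 4: Exact invariance.* Let $\mathbb D$ be the closed unit disc. We need a convex set $\mathbb K$ with

$$\tfrac12\mathbb D\subset\mathbb K\subset\mathbb D,\qquad\lambda_j\mathbb K+\tfrac14a_j\mathbb D\subset\mathbb K\quad\text{for all }j.\tag{19}$$

For (i), take $\mathbb K=\mathbb D$. For (ii), put $h=Q^{-2}$ and take a polygon with $O(Q)$ sides between $(1-h/4)\mathbb D$ and $\mathbb D$. If $a_j>h$, then (19) is immediate.

If $a_j\le h$, write $\lambda_j=1+a_j\zeta$, where $\operatorname{Re}\zeta\le-1$ and $|\zeta|\le Q$. Then $|1+h\zeta|\le1-h/2$, so $(1+h\zeta)\mathbb K+\frac h4\mathbb D\subset\mathbb K$. Since $\lambda_j=(1-a_j/h)+(a_j/h)(1+h\zeta)$, convexity gives (19).

Put $\varepsilon_2=cn_zQ\varepsilon_1$ with $c$ large, and $\rho_j=8\varepsilon_2\,17^{n-j}$. Define

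$$\mathcal R=\prod_j\rho_j\mathbb K\times[-\varepsilon_1,\varepsilon_1]^{n_u},\qquad\mathcal S=\mathsf P(\mathcal S_0+\mathcal R).$$

Take $(q,e)\in\mathcal S_0$, $(\Delta,\Delta_e)\in\mathcal R$ and $d\in\mathcal W$. Write the exact successor state of their sum as $q'+\Delta'$. By Step 3 and (18),

$$|\Delta'_j-\lambda_j\Delta_j|\le a_j\Big(4\sum_{i>j}\rho_i+\varepsilon_2\Big)=a_j\Big(\frac{\rho_j}4-\varepsilon_2\Big).$$

By (19), the point $(\Delta',0)$ lies in $\mathcal R$ together with a neighborhood of fixed radius. Choose $e'$ as the next value of $e$. Since $\mathsf P$ is onto, this proves that $\mathcal S$ is invariant, with a margin $\varrho>0$.

The set $\mathcal R$ contains the ball of radius $\varepsilon_1$, so $\mathcal C\subset\mathcal S$. Every point of $\mathcal S$ is within $c^{n_z}Q\varepsilon_1$ of $\mathcal C$. Choose $\varepsilon_1=\varepsilon/(c^{n_z}Q)$. Lemma 2 then bounds the size by $(c^{n_z}Q^2/\varepsilon)^{(cn_z)^{n+2}}$, which implies the stated bounds. ∎

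**Remark 1:** Proposition 1 does not require $\mathcal C$ to be maximal. With $B_u=0$ and $A$ Schur, it applies to any compact convex robustly positively invariant set. The disturbance set need not have a finite description.

### 3.2 CSRG algorithms

*Assumption 3:* The matrix $[K_u\ \ B_v]$ has full row rank.

This can be arranged by appending $n_u$ controller states that are added to $u$ and whose nominal update is zero. They have no effect unless the governor sets them.

Suppose $\mathcal I((1-\varepsilon)\mathcal Z)$ is nonempty, and apply Proposition 1 to it with tolerance $\varepsilon/\kappa$. By Assumption 2, $\mathcal S\subset(1-\varepsilon)\mathcal Z+\varepsilon\mathcal Z=\mathcal Z$. Therefore

$$\mathcal I\big((1-\varepsilon)\mathcal Z\big)\subset\mathcal S\subset\mathcal I(\mathcal Z).\tag{20}$$

Define $\mathcal O$ by (5). The first algorithm keeps the intervention small.

*Algorithm 1:* At time $t$, choose $(x_u(t),v(t))$ to minimize $|x_u-\bar x_u(t)|^2+|v-r(t)|^2$ subject to $(x_p(t),x_u,v)\in\mathcal O$.

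The second gives priority to recovery of the set-point $z=0$. It is used only when $0\in\mathcal I((1-\varepsilon)\mathcal Z)$.

*Algorithm 2:* At time $t$, choose $(x_u(t),v(t))$ and $\gamma\in[0,1]$ to minimize $\gamma$ subject to $(x_p(t),\ K_px_p(t)+K_ux_u+B_vv)\in\gamma\mathcal S$. Ties are broken by a fixed measurable rule.

## 4 Theoretical Properties and Extension to Gaussian Disturbances

### 4.1 Theoretical properties

We first treat the online problem and then the offline design.

**Proposition 2:** Suppose Assumptions 1–3 hold, $0<\varepsilon\le1/2$, and $\mathcal I((1-\varepsilon)\mathcal Z)\ne\emptyset$. For Algorithm 2, suppose also that this set contains $0$.

(i) Each algorithm solves a second-order cone program. Apart from $(x_u,v)$ and the cost, its size is at most $(\kappa/\varepsilon)^{(cn_z)^{n+3}}$.

(ii) Suppose some causal controller keeps $z(t)\in(1-\varepsilon)\mathcal Z$ from $x_p(0)$ for all disturbances. Then each algorithm is feasible at all times and keeps $z(t)\in\mathcal Z$. In the setting of (4), the chance constraints hold in closed loop.

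(iii) Suppose the command is constant, and the nominal loop would keep $z(t)\in(1-\varepsilon)\mathcal Z$ from its current state for all disturbances. Then Algorithm 1 makes no further modification.

(iv) Under Algorithm 2 and the hypothesis of (ii), if $B_ww(t)=0$ from some time on, then $z(t)\to0$ exponentially.

**Proof:** Part (i) follows from Proposition 1. For Algorithm 2, multiply the constant terms in the description of $\mathcal S$ by $\gamma$.

In (ii), initial feasibility follows from (20) and Assumption 3. Both algorithms select $z(t)\in\mathcal S$. By invariance, some input at the next instant gives $z(t+1)\in\mathcal S$, and Assumption 3 lets a reset produce that input.

In (iii), the points $z$ reachable by the nominal loop form an invariant subset of $(1-\varepsilon)\mathcal Z$. They lie in $\mathcal S$, so the choice of zero cost is always feasible.

For (iv), let $z\in\mathcal S$ and $d=0$. Proposition 1 gives a successor $z^+$ whose $\varrho$-neighborhood lies in $\mathcal S$. Since $\|z^+\|\le1$, we have $(1+\varrho)z^+\in\mathcal S$. By homogeneity, $\gamma(t+1)\le\gamma(t)/(1+\varrho)$, and $\|z(t)\|\le\gamma(t)$. ∎

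**Remark 2:** Suppose the set-point has a margin $\sigma\ge\varepsilon$, meaning that $0\in\mathcal I((1-\sigma)\mathcal Z)$. The set

$$(1-\varepsilon/\sigma)\,\mathcal I(\mathcal Z)+(\varepsilon/\sigma)\,\mathcal I((1-\sigma)\mathcal Z)$$

is invariant and lies in $(1-\varepsilon)\mathcal Z$. Hence $\mathcal S\supset(1-\varepsilon/\sigma)\mathcal I(\mathcal Z)$, and the governor recovers that fraction of the maximal domain for the original constraints.

The proof of Proposition 1 starts from a given invariant set. The size bound nevertheless allows $\mathcal S$ to be found without computing the maximal set first.

**Proposition 3:** Fix $n$, $n_u$, $\kappa$ and a rational $\varepsilon\in(0,1/2]$. Let $A$ and $B_u$ be rational, and let $\mathcal Z$ and $\mathcal W$ be polytopes given by rational inequalities. Under Assumptions 1 and 2, an invariant set $\mathcal S$ that satisfies (20) and has size at most $(\kappa/\varepsilon)^{(cn_z)^{n+3}}$ can be computed in time polynomial in the bit length of the data. Its coefficients are real algebraic numbers.

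**Proof:** Let $k$ be the bound of Proposition 1(i) for tolerance $\varepsilon/(2\kappa)$. Sets of size at most $k$ are described by a coefficient vector of fixed length. Require that such a set $\mathcal S$:

- be invariant and lie in $\mathcal Z$;
- contain every invariant subset of $(1-\varepsilon/2)\mathcal Z$ that has size at most $k$.

A solution exists by Proposition 1 applied to $\mathcal I((1-\varepsilon/2)\mathcal Z)$. If that set is empty, the empty set is a solution.

Every solution satisfies (20). Indeed, if $\mathcal I((1-\varepsilon)\mathcal Z)$ is nonempty, Proposition 1 places it inside an invariant subset of $(1-\varepsilon/2)\mathcal Z$ of size at most $k$.

The requirements form a first-order formula over the reals with a fixed number of variables and bounded degree. For such formulas, quantifier elimination and the computation of an algebraic solution take time polynomial in the length of the formula (Basu et al., 1996). ∎

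### 4.2 Gaussian disturbances

A state disturbance of unbounded support admits no nonempty bounded invariant set. The governor can still be used through the splitting idea of indirect feedback (Hewing et al., 2020).

Choose a compact convex $\mathcal W\ni0$, and write $B_ww=d+d'$, where $d$ is the projection of $B_ww$ onto $\mathcal W$. Both parts can be recovered from successive state measurements. With a stabilizing gain $K$, let

$$x'(t+1)=(A+B_uK)x'(t)+d'(t),\qquad x'(0)=0.$$

The pair $(x_p-x',\,u-Kx')$ obeys the plant equation with disturbance $d$. From a feasible start, the governor can keep it in $\mathcal S$. Suppose a set $\mathcal R'$ contains $(x'(t),Kx'(t))$ with probability at least $\beta$ for each $t$. Then $\mathbb P\{z(t)\in\mathcal S+\mathcal R'\}\ge\beta$ in closed loop. We make no claim of maximality for this extension.

## 5 Examples

### 5.1 Prediction without later resets can fail completely

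Let $n=2$, $n_u=1$, $A=0$, $B_u=0$ and $\mathcal W=[-1,1]^2$. Let $\mathcal Z$ be the tetrahedron with vertices $z_s=(s_1,s_2,s_1s_2)$, $s\in\{-1,1\}^2$. Equivalently,

$$\mathcal Z=\{z:\ \langle z_s,z\rangle\ge-1\text{ for all }s\}.$$

Its projection onto the $x_p$-space is $\mathcal W$, so $\mathcal I(\mathcal Z)=\mathcal Z$.

Now let $\theta<2$. If $x_p(1)=-s$, the condition $z(1)\in\theta\mathcal Z$ forces $s_1s_2u(1)\ge2-\theta>0$. Under a linear controller, $u(1)$ is affine in $s$, and these four left-hand sides sum to zero.

Thus the usual robust maximal output admissible set is empty for every linear controller, of any order, even after the constraints are enlarged by the factor $\theta$. This is why (5) accounts for later resets.

### 5.2 Cone constraints are needed

Let $A$ be $\varsigma$ times the planar rotation by one radian, where $0<\varsigma<1$. Take $B_u=0$, $\mathcal W=\{0\}$ and $M=I$. Let $\mathcal C$ be the unit disc with $u=0$.

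Suppose that the approximating sets had linear size at most $k$ along a sequence $\varsigma\to1$. Their projections would be uniformly bounded invariant polygons with at most $2^k$ vertices. A subsequence would converge to a polygon that contains the unit disc and is mapped into itself by the rotation. A vertex of largest norm would then have an infinite orbit of vertices, which is impossible.

Hence the dependence on $Q$ in Proposition 1(ii) cannot be removed.

### 5.3 The exponent must grow with the dimension

Take $n\ge2$, $A=0$, $B_u=0$, $\mathcal W=\{0\}$ and $M=I$. Every convex set containing the origin is then invariant. For small $\varepsilon$, choose at least $(c\varepsilon)^{-(n-1)/2}$ unit vectors with mutual distances at least $2\sqrt\varepsilon$.

The convex hull of the origin and any subset of these vectors is at distance more than $\varepsilon$ from each remaining vector. So, if size $k$ always suffices, the sets of size at most $k$ shatter the chosen vectors.

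These sets are defined by existential formulas of bounded degree, with length and number of variables polynomial in $k+n_z$. Such a family has Vapnik–Chervonenkis dimension at most $(k+n_z)^c$ (Goldberg and Jerrum, 1995). Therefore $k\ge\varepsilon^{-n/c}$ for all sufficiently small $\varepsilon$.

## 6 Concluding Remarks

For stabilizable linear plants with disturbances in a compact set containing zero, compact convex robust controlled invariant sets have invariant conic approximations whose size depends only on the dimensions and the accuracy. Under Assumptions 2 and 3, a CSRG can therefore match every nonlinear feedback up to a small tightening of the constraints. Fast sampling, weak actuation and widely separated or undamped modes do not increase the size bound.

The bound is far too large to serve as a practical design. The best exponent of $1/\varepsilon$ lies between $n/c$ and $(cn_z)^{n+3}$, and we have not determined it. We also have not proved convergence of the modified reference under Algorithm 1, or maximality for Gaussian disturbances.

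## References

Alvarez, O. and Bardi, M. (2010). Ergodicity, stabilization, and singular perturbations for Bellman–Isaacs equations. *Memoirs of the AMS*, 204(960).

Anevlavis, T., Liu, Z., Ozay, N. and Tabuada, P. (2021). Controlled invariant sets: implicit closed-form representations and applications. arXiv:2107.08566.

Barvinok, A. (2003). Approximating a norm by a polynomial. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1807. Springer.

Basu, S., Pollack, R. and Roy, M.-F. (1996). On the combinatorial and algebraic complexity of quantifier elimination. *Journal of the ACM*, 43, 1002–1045.

Bertsekas, D. (1972). Infinite time reachability of state-space regions by using feedback control. *IEEE Transactions on Automatic Control*, 17, 604–613.

Blanchini, F. (1994). Ultimate boundedness control for uncertain discrete-time systems via set-induced Lyapunov functions. *IEEE Transactions on Automatic Control*, 39, 428–433.

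Cannon, M. and Kouvaritakis, B. (2005). Optimizing prediction dynamics for robust MPC. *IEEE Transactions on Automatic Control*, 50, 1892–1897.

Evans, L. C. (1989). The perturbed test function method for viscosity solutions of nonlinear PDE. *Proceedings of the Royal Society of Edinburgh A*, 111, 359–375.

Garone, E., Di Cairano, S. and Kolmanovsky, I. (2017). Reference and command governors for systems with constraints: a survey on theory and applications. *Automatica*, 75, 306–328.

Gilbert, E. and Ong, C.-J. (2011). Constrained linear systems with hard constraints and disturbances: an extended command governor with large domain of attraction. *Automatica*, 47, 334–340.

Goldberg, P. and Jerrum, M. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 131–148.

Hewing, L., Wabersich, K. and Zeilinger, M. (2020). Recursively feasible stochastic model predictive control using indirect feedback. *Automatica*, 119, 109095.

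Korda, M., Gondhalekar, R., Cigler, J. and Oldewurtel, F. (2011). Strongly feasible stochastic model predictive control. In *IEEE Conference on Decision and Control and European Control Conference*.

Krasovskii, N. and Subbotin, A. (1988). *Game-Theoretical Control Problems*. Springer.

Lasserre, J. B. (2011). A new look at nonnegativity on closed sets and polynomial optimization. *SIAM Journal on Optimization*, 21, 864–885.

Legat, B., Tabuada, P. and Jungers, R. (2020). Sum-of-squares methods for controlled invariant sets with applications to model-predictive control. *Nonlinear Analysis: Hybrid Systems*, 36, 100858.

Li, N., Girard, A. and Kolmanovsky, I. (2020). Chance-constrained controller state and reference governor. arXiv:2010.01710.

Li, N., Han, K., Girard, A., Tseng, H. E., Filev, D. and Kolmanovsky, I. (2021). Action governor for discrete-time linear systems with non-convex constraints. *IEEE Control Systems Letters*, 5, 121–126.

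McDonough, K. and Kolmanovsky, I. (2015). Controller state and reference governors for discrete-time linear systems with pointwise-in-time state and control constraints. In *American Control Conference*.

Muehlebach, M. and D'Andrea, R. (2019). A method for reducing the complexity of model predictive control in robotics applications. arXiv:1903.07648.

Prékopa, A. (1995). *Stochastic Programming*. Kluwer.

Raković, S., Kerrigan, E., Kouramas, K. and Mayne, D. (2005). Invariant approximations of the minimal robust positively invariant set. *IEEE Transactions on Automatic Control*, 50, 406–410.

Rungger, M. and Tabuada, P. (2017). Computing robust controlled invariant sets of linear systems. *IEEE Transactions on Automatic Control*, 62, 3665–3670.

Stoorvogel, A. (1995). Nonlinear $L_1$ optimal controllers for linear systems. *IEEE Transactions on Automatic Control*, 40, 694–696.

Tchakaloff, V. (1957). Formules de cubatures mécaniques à coefficients non négatifs. *Bulletin des Sciences Mathématiques*, 81, 123–134.
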